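# Testing and Support Recovery of Correlation Structures for Matrix-Valued Observations with Cubic Tails: A Threshold in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portfolio decisions depend on correlations among returns, whose tails decay roughly like $x^{-3}$. Fourth moments are then infinite. Chen et al. (2020) compare the correlation matrices of two groups of $n$ matrices of size $p\times q$, in a Kronecker model with i.i.d. sub-Gaussian innovations. Their test detects differences of order $m^{-1/2}$, $m=nq$, up to a logarithm. We ask whether this rate survives cubic tails, and find that the answer depends on the dimension. Let $p=m^{\beta}$. If $\beta<1$, testing and support recovery are possible at the rate $m^{-1/2+\epsilon}$ for every $\epsilon>0$, although median-of-means gives only $m^{-1/3}$. If $\beta>1$, no test beats $\min(\sqrt p/m,\,m^{-1/3})$ by more than a logarithmic factor. Thus $\beta=1$ is the exact threshold for the Gaussian exponent, and $1/3$ is the optimal exponent once $\beta\ge4/3$. We also give a null model with $t_3$ innovations in which the size of the original test tends to one.

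## 1 Introduction

An investor who pools emerging and developed markets needs to know whether industries are correlated in the same way in both. Chen et al. (2020) study this problem with one matrix per country, holding the returns of $p$ industries over $q$ months. Their model for country $k=1,\dots,n$ in group $g=1,2$ is
$$X_k^{(g)}=(A^{(g)})^{1/2}\,W_k^{(g)}\,(B^{(g)})^{1/2}.\tag{1}$$
The innovations, that is, the entries of the $W_k^{(g)}$, are independent with a common law $\mu_g$ in each group. We take the groups to be of equal size and the square roots to be symmetric.

Let $R^{(g)}=(r_{ij}^{(g)})$ be the correlation matrix of $A^{(g)}$. The **two-sample test** concerns
$$H_0:R^{(1)}=R^{(2)}\quad\text{versus}\quad H_1:R^{(1)}\neq R^{(2)},$$
and **support recovery** asks for the set $\Psi$ of pairs $i<j$ at which the two matrices differ.

The theory of Chen et al. assumes sub-Gaussian innovations and gives the rate $\sqrt{\log p/m}$, where $m=nq$. They also report that their test holds its size in simulations with $t_3$ innovations, and they leave heavy tails for future work. This is a relevant case, since stock returns approximately follow an inverse cubic law (Gopikrishnan et al., 1998). But the square of a $t_3$ variable has tail index $3/2$, so sample correlations generally converge at the rate $m^{-1/3}$.

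Model (1) says more than that the covariance is a Kronecker product: it gives all innovations the same law. We ask whether this can replace the missing fourth moment. It can when $p$ is polynomially smaller than $m$, and it cannot when $p$ is polynomially larger. With four moments no such threshold exists, since the dimension then costs only a logarithm.

### 1.1 Literature Review

For vector data, Cai, Liu and Xia (2013) and Cai and Zhang (2016) developed entrywise two-sample procedures under light tails. Robust estimators retain the Gaussian rate under four moments (Avella-Medina et al., 2018; Mendelson and Zhivotovskiy, 2020). Zhang, Shen and Kong (2020) give robust estimators for matrix data. Under three moments, averaging products by median-of-means gives $m^{-1/3}$, and this is optimal for estimating a mean without further structure (Devroye et al., 2016).

Rank tests need no moments (Zhou et al., 2015), but they compare Kendall or Spearman matrices, which differ from $R^{(g)}$ in model (1). Work on heavy-tailed sample correlation matrices, such as Chen, Pan and Wang (2026), mainly concerns spectral statistics of independent rows.

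The closest precedents for our upper bound are in fixed dimension. There, shape matrices and mixing matrices can be estimated under very weak moment conditions (Tyler, 1987; Chen and Bickel, 2006; Ilmonen and Paindaveine, 2011). In growing dimension, Auddy and Yuan (2023) estimate a mixing matrix optimally, assuming more than eight moments and nonzero excess kurtosis. We know of no earlier entrywise parametric rate under three moments for nearly all dimensions below the sample size, and of no earlier dimension threshold for it. Table 1 summarizes the comparison.

| Innovations | $\beta<1$ | $1<\beta<4/3$ | $\beta\ge4/3$ |
|---|---|---|---|
| Four moments | $1/2$ | $1/2$ | $1/2$ |
| Cubic tails, laws may differ across rows | $1/3$ | $1/3$ | $1/3$ |
| Cubic tails, model (1) (**this article**) | $1/2$ | in $[1/3,\,1-\beta/2]$ | $1/3$ |

*Table 1. The exponent $\varrho$ of the smallest detectable difference $m^{-\varrho}$, when $p=m^\beta$.*

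We borrow three devices. Estimating a variance by a log characteristic function follows Belomestny, Trabs and Tsybakov (2019). Removing bias by multiplying independent estimates follows Koltchinskii and Li (2023). Moment matching is a standard route to lower bounds, and the rate $\sqrt p/m$ and spectral moments both appear in work on explained variance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

### 1.2 The Kronecker Model with Heavy Tails

Suppose for now that the columns have been whitened, and put $M=A^{1/2}$. The sample covariance matrix is
$$\hat\Sigma=M(I+D+E)M,\tag{2}$$
where $D$ is diagonal and $E$ has zero diagonal. The entries of $E$ are averages of products of distinct innovations. These products have finite variance, so the entries are of order $m^{-1/2}$. The slow rate comes entirely from $D$, which contains the squares.

All innovations have the same law, so a robust variance has the same bias for each of them. If the rows could be unmixed, we could therefore estimate $D$ up to a multiple of $I$ and subtract it. That multiple does not affect correlations.

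When $p\gg m$, unmixing fails. A row may depend mostly on its own innovation, whose rare large values never appear in the sample. It may instead draw part of its variance from a great many other innovations, some of which do take large values. These two cases need different corrections, and we show that they cannot be told apart.

### 1.3 Roadmap

Section 2 describes the procedures, Section 3 states their properties and the lower bound, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Two-Sample Testing of Correlation Matrix Equality

### 2.1 Estimation Procedure

We treat each group separately and drop the superscript. Fix $\epsilon\in(0,1/2)$ and an integer $\ell_0\ge0$. Put
$$L=m^{\epsilon/4},\qquad J=2\lceil\log^2m\rceil+1,\qquad c_1=4c_0^2,$$
where $c_0$ is the eigenvalue bound in Condition (C1) below.

With $n_0=\lfloor n/2\rfloor$, compute $\tilde B=(n_0p)^{-1}\sum_{k\le n_0}X_k'X_k$, and set $Y_k=X_k\tilde B^{-1/2}$ for $k>n_0$. Divide these $Y_k$ into $J(J+1)^{2\ell_0}$ blocks of a common size $n'$, as large as possible. For a block and $u\in\mathbb R^p$, define
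$$\hat\Sigma=\frac1{n'q}\sum_kY_kY_k',\qquad \hat\phi_l(u)=\frac1{n'}\sum_k\exp(\mathrm i\,u'Y_{k,\cdot l}/L),$$
$$\hat\sigma^2(u)=-\frac{L^2}{q}\sum_{l=1}^q\log\max\{|\hat\phi_l(u)|^2,1/4\}.$$
The last quantity is a robust variance. Its population version is additive over independent summands, so it counts the small contributions left by imperfect unmixing at almost their full variance.

Given estimates $\hat A_1,\dots,\hat A_J$ from disjoint data, estimate the square root and its inverse by
$$\mathcal F_\pm=c_1^{\pm1/2}\sum_{j=0}^J\binom{\pm1/2}{j}\prod_{i=1}^j(\hat A_i/c_1-I).$$

A *level-0 estimate* is the matrix $\hat\Sigma$ of one block. A *level-$(\ell+1)$ estimate* is built from $(J+2)J$ level-$\ell$ estimates and one fresh block, all on disjoint data:

1. From the level-$\ell$ estimates, form two copies $\hat M_1,\hat M_2$ of $\mathcal F_+$ and $J$ copies $\hat G_1,\dots,\hat G_J$ of $\mathcal F_-$.
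2. With $u_{ij}=\hat G_je_i$, compute on the fresh block
$$\hat h_i=\operatorname{median}_{j\le J}\{u_{ij}'\hat\Sigma u_{ij}-\hat\sigma^2(u_{ij})\}.$$
3. Return $\hat\Sigma-\hat M_1\operatorname{diag}(\hat h_1,\dots,\hat h_p)\hat M_2$.

A level-$\ell$ estimate uses at most $(J+1)^{2\ell}$ blocks. Finally, take the entrywise median of $J$ level-$\ell_0$ estimates and scale it to unit diagonal. Call the result $\hat R=(\hat r_{ij})$. If any step is undefined, put $\hat R=I$.

### 2.2 Global Testing and Support Recovery Procedures

For a tolerance $\delta$, define
$$\hat\Psi(\delta)=\{(i,j):i<j,\ |\hat r_{ij}^{(1)}-\hat r_{ij}^{(2)}|>2\delta\},\qquad \Phi_\delta=I\{\hat\Psi(\delta)\ne\emptyset\}.$$
The test rejects $H_0$ when $\Phi_\delta=1$.

## 3 Theoretical Properties

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Limits are taken as $m\to\infty$, with $p\ge2$ and $\log p/\log m\to\beta\in[0,\infty)$. Fix constants $c_0>1$ and $K\ge11$.

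- **(C1)** The eigenvalues of $A^{(g)}$ and $B^{(g)}$ lie in $[1/c_0,c_0]$.
- **(C2)** Each $\mu_g$ has mean zero and variance one, and $\mathbb P(|w|>x)\le Kx^{-3}$ for $w\sim\mu_g$ and all $x>0$.
- **(C3)** $q^3\le np$ and $q\le n$.

**Remark 1.** Condition (C2) includes both the normal law and the standardized $t_3$ law. The first part of (C3) is the growth condition of Chen et al. (2020) without its logarithms, and it implies the second part when $p\le m$. We assume no sparsity of $A^{(g)}$ and no symmetry of $\mu_g$.

Let $\mathcal U(\delta)$ be the set of models satisfying (C1)–(C2) with $\|R^{(1)}-R^{(2)}\|_\infty\ge\delta$. The minimax risk is
$$\mathcal R(\delta)=\inf_\Phi\Big\{\sup_{H_0}\mathbb P(\Phi=1)+\sup_{\mathcal U(\delta)}\mathbb P(\Phi=0)\Big\},$$
where the null models also satisfy (C1)–(C2).

### 3.1 Size, Power and Support Recovery

**Theorem 1.** *Assume (C1)–(C3), and consider either of two cases:*

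*(a) $\beta<1$ and $\delta=m^{-1/2+\epsilon}$, with $\ell_0$ a suitable constant depending only on $\beta$ and $\epsilon$;*

*(b) $\beta$ is arbitrary and $\delta=m^{-1/3+\epsilon}$, with $\ell_0=0$.*

*Then, uniformly over the model, $\mathbb P(\|\hat R^{(g)}-R^{(g)}\|_\infty\le\delta)\to1$. Consequently, the size of $\Phi_\delta$ tends to zero and its power tends to one uniformly over $\mathcal U(5\delta)$. Moreover, $\mathbb P(\hat\Psi(\delta)=\Psi)\to1$ if every nonzero difference is at least $5\delta$ in absolute value.*

Part (b) is the usual median-of-means rate. The new statement is part (a).

### 3.2 Optimality

**Theorem 2.** *Let $\beta>1$ and*
$$\delta_*=\frac{\min\{\sqrt p/m,\ m^{-1/3}\}}{\log^4m}.$$
*Then $\mathcal R(\delta_*)\to1$. This remains true if $B^{(1)}=B^{(2)}=I$, both innovation laws are known and have third absolute moment at most $11$, and the alternative changes only the pair $(1,2)$.*

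The least favorable innovation law depends on $m$. Define the detection exponent by $\varrho=\sup\{x:\mathcal R(m^{-x})\to0\}$.

**Corollary 1.** *Under (C3),*
$$\varrho=\tfrac12\ \ (\beta<1),\qquad \tfrac13\le\varrho\le1-\tfrac\beta2\ \ (1<\beta<\tfrac43),\qquad \varrho=\tfrac13\ \ (\beta\ge\tfrac43).$$

The next result concerns the test of Chen et al. (2020) with oracle whitening. Let $x_1,\dots,x_m$ be the columns of the matrices $X_kB^{-1/2}$ in one group, and put
$$\hat a_{ij}=\frac1m\sum_tx_{it}x_{jt},\qquad \tilde r_{ij}=\frac{\hat a_{ij}}{\sqrt{\hat a_{ii}\hat a_{jj}}},\qquad \hat\vartheta_{ij}=\frac{\sum_t(x_{it}x_{jt}-\hat a_{ij})^2}{m\,\hat a_{ii}\hat a_{jj}}.$$
That test rejects when
$$\max_{i<j}\frac{m(\tilde r_{ij}^{(1)}-\tilde r_{ij}^{(2)})^2}{\hat\vartheta_{ij}^{(1)}+\hat\vartheta_{ij}^{(2)}}$$
exceeds $4\log p-\log\log p$ plus a constant. Let $M_0$ be the $3\times3$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $a\in(0,1/4]$.

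**Theorem 3.** *Let $\beta>0$ and let all innovations be standardized $t_3$. Let $A^{(1)}=A^{(2)}$ be block diagonal, with $\lceil\log^2m\rceil$ blocks equal to $M_0^2$ and the identity elsewhere. Then this test rejects with probability tending to one.*

This does not contradict their theorems, which assume light tails. It shows that the size control seen in their $t_3$ simulations does not hold in general.

**Remark 2.** Theorem 1(a) needs a common innovation law, even for $p=3$. Take $A^{(1)}=A^{(2)}=M_0^2$ and $B^{(g)}=I$. Let all innovations be normal except in the third row of group 2. There, use $\sqrt{1-\theta}\,\xi+\sqrt\theta z$, with $\xi,z,\theta$ as in the proof of Theorem 2. With probability at least $1-m\theta^3\to1$, every $z$ is zero. The data then follow a Gaussian alternative with $A^{(2)}=M_0\operatorname{diag}(1,1,1-\theta)M_0$. Its correlation $r_{12}^{(2)}$ differs from $r_{12}^{(1)}$ by an amount of order $\theta=(m\log m)^{-1/3}$.

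## 4 Conclusions

In the Kronecker model with i.i.d. innovations, cubic tails leave the detection exponent at $1/2$ when $\beta<1$ and strictly reduce it when $\beta>1$. For $\beta\ge4/3$, the i.i.d. structure gives no polynomial gain over median-of-means.

We have not determined the exponent for $1\le\beta<4/3$, nor whether the factor $m^\epsilon$ can be replaced by a logarithm. The procedure runs in polynomial time, but its repeated sample splitting is designed to establish a rate. We have not studied it numerically.

## Supplementary Material

Throughout, $m$ is large and $C$ denotes constants depending only on $c_0,K,\beta,\epsilon$. We write $a\lesssim b$ for $a\le(\log m)^Cb$, and $|v|_s$ for the $\ell_s$ norm. Lemmas 1–5 use the notation of the proof of Theorem 1, and Lemmas 6–8 use that of the proof of Theorem 2.

### A.1 Proofs of Theorems

**Proof of Theorem 1**

Choose $s\in(8/3,3)$ so close to $3$ that
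$$2/s-1<-1/3+\epsilon/2,\qquad 6/s-5/2<-1/2+\epsilon/2,$$
and, in case (a), $s>2+\beta$. By (C2), $\mathbb E|w|^s\le C$. By (C3), $n\ge\sqrt m$, so $n'\gtrsim n$.

Condition on the first $n_0$ observations and on the event in Lemma 1. Then $Y_k=MW_k\Gamma$, where $M^2$ is a positive multiple of $A$. Each block has the decomposition (2), with $D=\operatorname{diag}(d_i)$.

We first record a fact about medians. Suppose that each entry of a level-$\ell_0$ estimate is within $\delta'$ of the corresponding entry of $cM^2$ with probability at least $3/4$. By Hoeffding's inequality, all entries of the final median are then within $\delta'$, except with probability $p^2e^{-J/8}\to0$. If $c\in[1/2,2]$ and $\delta'\to0$, this gives $\|\hat R-R\|_\infty\le C\delta'$.

In case (b), Lemma 1 gives $\mathbb E|e_i'(\hat\Sigma-M^2)e_j|\lesssim m^{2/s-1}$, and Markov's inequality finishes the proof.

For case (a), define two seminorms on random $p\times p$ matrices:
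$$\mathsf N(Z)=\sup_{\|b\|=1}\mathbb E\|Zb\|,\qquad \mathsf N_*(Z)=\sup\ \mathbb E\Big(\sum_l|a_l'Zb|^s\Big)^{1/s}.$$
The second supremum is over unit vectors $b$ and finite families with $\sum_l\|a_l\|^s\le1$. Call an estimate *$\rho$-accurate for $T$* if it equals $T+Z+\Xi$ outside an event of probability $\lesssim1/m$, where $Z$ and $\Xi$ are functions of the blocks it uses and
$$\mathsf N_*(Z)\lesssim m^{-1/2},\qquad \mathsf N(\Xi)\lesssim\rho.$$

Put
$$\kappa=p^{1/s}\|d_1\|_{L^{s/2}},\qquad \rho_*=L^2m^{-1/2}+m^{6/s-5/2}\le2m^{-1/2+\epsilon/2}.$$
By Lemma 1, $\kappa\lesssim(p/m^{s-2})^{1/s}$. Hence there is $\nu=\nu(\beta,\epsilon)>0$ with $\kappa+L^{2-s}+\rho_*\le m^{-\nu}$.

By Lemmas 1 and 2, the level-0 estimate $M^2+MEM+MDM$ is $m^{-\nu}$-accurate for $M^2$. By Lemma 5 and induction, every level-$\ell$ estimate is $(m^{-\nu(\ell+1)}+\rho_*)$-accurate for $cM^2$. Here $c=1+o(1)$ is nonrandom and is the same for all estimates of that level.

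Take $\ell_0=\lceil1/(2\nu)\rceil$. By Markov's inequality, the fact about medians applies with $\delta'\lesssim\rho_*=o(\delta)$. The claims about $\Phi_\delta$ and $\hat\Psi(\delta)$ follow from the triangle inequality. ∎

**Proof of Theorem 2**

Take $B^{(g)}=I$, so that each group has $m$ independent columns. Index them by $t\le m$ and $m<t\le2m$. Put
$$d=p-2,\quad \theta=(m\log m)^{-1/3},\quad \eta=\sqrt{m/p}\,\log^2m,\quad \tau^2=\frac{\min\{1,\sqrt p/(m\theta)\}}{\log^3m}.$$

*Step 1: the two hypotheses.* Let $z$ equal $\pm\theta^{-3/2}$ with probability $\theta^3/2$ each, and $0$ otherwise. Let $\xi$ be an independent standard normal variable. Take $\mu_1=N(0,1)$, and let $\mu_2$ be the law of $(\xi+\sqrt\theta z)/\sqrt{1+\theta}$. Its third absolute moment is at most $(1+\|\xi\|_{L^3})^3<11$. We multiply group 2 by the known factor $\sqrt{1+\theta}$, and write $\theta_t=\theta I(t>m)$.

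Fix an integer $r_0>2/(\beta-1)$ and put $k=4r_0+2$. Let $\Lambda$ be diagonal with distinct positive entries $\lambda_1,\dots,\lambda_k$, where $\lambda_j^2\in(1/c_0,c_0)$, and put $H=\Lambda^2$. For small $f\in\mathbb R^k$, write
$$\begin{pmatrix}1&f'\\f&H\end{pmatrix}^{1/2}=\begin{pmatrix}a&b'\\b&N\end{pmatrix}.\tag{3}$$
Take the vectors $f_\pm$ of Lemma 6, with corresponding blocks $b_\pm$ and $N_\pm$. Set
$$\Delta=\theta(\|b_+\|^2-\|b_-\|^2)\asymp\theta\tau^2.$$
Then $\Delta\ge\delta_*$ for large $m$.

Let $V=(V_+,V_-)$ be a uniformly distributed $d\times2k$ matrix with orthonormal columns, placed in the last $d$ coordinates. With $e_\pm=(e_1\pm e_2)/\sqrt2$, define
$$A=I+\sum_\pm\big\{e_\pm f_\pm'V_\pm'+V_\pm f_\pm e_\pm'+V_\pm(H-I)V_\pm'\big\}.$$
Define $\tilde A$ in the same way with $e_+$ and $e_-$ interchanged. The hypotheses are
$$H_0:\ A^{(1)}=A^{(2)}=A,\qquad H_1:\ A^{(1)}=\tilde A,\ \ A^{(2)}=\tilde A+\Delta(e_+e_+'-e_-e_-').$$
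Both satisfy (C1). Since $e_+e_+'-e_-e_-'=e_1e_2'+e_2e_1'$, the alternative changes only $r_{12}$, and by exactly $\Delta$. It suffices to show that the two mixtures over $V$ have total variation distance $o(1)$.

*Step 2: reduction to two rows.* Let $z_t$, $t\le2m$, be vectors of independent copies of $z$, and reveal them to the statistician. Given $V$ and these vectors, column $t$ is $N(\sqrt{\theta_t}A_t^{1/2}z_t,A_t)$, where $A_t$ is the matrix of its group. We make two changes.

First, set the first two coordinates of every $z_t$ to zero. This costs at most $4m\theta^3\to0$ in total variation.

Second, under $H_1$, replace $A_t^{1/2}$ by $\tilde A^{1/2}$ in the mean. Changing the corner entry $1$ in (3) to $1\pm\Delta$ changes $(b,N)$ by $O(\Delta\tau)$. Indeed, the root is analytic, and $(b,N)$ does not depend on that entry when $f=0$. The expected Kullback–Leibler cost is therefore at most $Cm\theta\Delta^2\tau^2\le Cm\theta^3\to0$.

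From now on, $x_t$ and $z_t$ denote the last $d$ coordinates. Let $y_\pm\in\mathbb R^{2m}$ collect the coordinates of the columns along $e_\pm$. Let $Q$ be the $d\times4m$ matrix with columns $x_t-\sqrt{\theta_t}z_t$ and $z_t$. The data are $(Q,y_+,y_-)$, and *the joint law of $(V,Q)$ is the same under both hypotheses*.

Put $U_\pm=V_\pm'Q$. We omit the sign in formulas that hold for each sign. The two columns of $U$ belonging to time $t$ are $u_{2t}=V'z_t$ and
$$u_{1t}=\sqrt{\theta_t}(N-I)u_{2t}+H^{1/2}\xi_t,$$
where the $\xi_t$ are standard normal and independent of $V$ and the $z_t$. Given $V$, the covariance of $U$, viewed as a vector, is $\mathcal C=\bigoplus_tC_t$, with
$$C_t=\begin{pmatrix}H+\theta_t(N-I)^2&\sqrt{\theta_t}(N-I)\\ \sqrt{\theta_t}(N-I)&I\end{pmatrix}.$$

Define a linear map by
$$(\mathcal LU)_t=\sqrt{\theta_t}\,b'u_{2t}+f'H^{-1}\{u_{1t}-\sqrt{\theta_t}(N-I)u_{2t}\},$$
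and put $\sigma^2=1-f'H^{-1}f$. Gaussian conditioning gives the law of $y_\pm$ given $(V,Q)$:

- Under $H_0$, $y_\pm$ is $\mathcal L_\pm U_\pm$ plus independent normal noise of variance $\sigma_\pm^2$.
- Under $H_1$, $y_\pm$ is $\mathcal L_\mp U_\mp$ plus independent normal noise of variance $\sigma_\mp^2\pm\Delta I(t>m)$.

Direct multiplication shows that
$$\mathcal L\mathcal C\mathcal L'+\sigma^2I=\operatorname{diag}(1+\theta_t\|b\|^2),\qquad \mathcal K:=\mathcal C\mathcal L'=\bigoplus_t\binom{f+\theta_t(N-I)b}{\sqrt{\theta_t}\,b}.\tag{4}$$

*Step 3: integrating out $V$.* Given $Q$, the likelihood of $V$ is proportional to $e^{\psi(V)}$, where
$$\psi(V)=\tfrac12\sum_\pm\big\langle V_\pm'Q,\,(I-\mathcal C_\pm^{-1})V_\pm'Q\big\rangle.$$
This formula defines a quadratic form on all $d\times2k$ matrices.

Let $\Theta$ be positive definite and independent of everything else, with $d\Theta^2$ a standard Wishart matrix with $d$ degrees of freedom. Then $\tilde V=V\Theta$ has i.i.d. $N(0,1/d)$ entries. Replace $U_\pm$ by $\tilde U_\pm=\tilde V_\pm'Q$ in the means of $y_\pm$. This moves the means by $O_P(\sqrt{m/d})$, because $\|\Theta-I\|=O_P(d^{-1/2})$ and $\mathbb E\|U_\pm\|_F^2\le Cm$. The cost in total variation is $o(1)$.

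Put $S=Q'Q/d$ and $P=P_+\oplus P_-$, where
$$P_\pm=2m(H-I)+m\theta(N_\pm-I)^2.$$
By Lemma 7, at a further cost $o(1)$, we may assume $\|S-I\|\le\eta$ and replace the law of $\tilde V$ given $Q$ by the Gaussian law
$$\nu_Q(d\tilde V)\propto\exp\{-\tfrac12\operatorname{tr}\tilde V(dI+P)\tilde V'+\psi(\tilde V)\}\,d\tilde V.\tag{5}$$
Under $\nu_Q$, the matrices $\tilde U_+$ and $\tilde U_-$ are independent and centered. Their precision matrices are $\mathcal C_\pm^{-1}+\mathcal E_\pm$, where
$$\mathcal E_\pm=(I+P_\pm/d)\otimes S^{-1}-I,\qquad\|\mathcal E_\pm\|\le C\eta.$$

*Step 4: comparison.* Expand $(\mathcal C^{-1}+\mathcal E)^{-1}$ in a Neumann series, and set
$$F=\sum_{r\ge1}(-1)^r\,\mathcal K'(\mathcal E\mathcal C)^{r-1}\mathcal E\,\mathcal K.\tag{6}$$
By (4) and the definition of $\Delta$, the vectors $y_\pm$ are, given $Q$, independent and centered normal. Their covariances are
$$\operatorname{diag}(1+\theta_t\|b_\pm\|^2)+F_\pm\ \text{ under }H_0,\qquad \operatorname{diag}(1+\theta_t\|b_\pm\|^2)+F_\mp\ \text{ under }H_1.$$
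All these matrices are $I+o(1)$ in spectral norm. The conditional total variation distance is thus at most $C\|F_+-F_-\|_F$, which tends to zero by Lemma 8. ∎

**Proof of Corollary 1**

Combine Theorems 1 and 2. It remains only to show that $\varrho\le1/2$. For normal data, the pairs $(A^{(1)},A^{(2)})=(I,I)$ and $(I,\,I+\delta(e_1e_2'+e_2e_1'))$ have Kullback–Leibler divergence at most $Cm\delta^2$. This tends to zero when $\delta=m^{-x}$ with $x>1/2$. ∎

**Proof of Theorem 3**

Let $b=\lceil\log^2m\rceil$. For each block in group 1, let $\zeta_j=m^{-1}\sum_t(w_{3t}^2-1)$, where $w_3$ is its third innovation.

Replacing $w_{3t}^2$ by $w_{3t}^2I(w_{3t}^2\le m^{2/3})$ gives variables with second moment $O(m^{-2/3})$. Their largest absolute value over the blocks is $O_P(b^{1/2}m^{-1/3})$. The removed terms are nonnegative, and the largest of the $bm$ squares is of exact order $(bm)^{2/3}$ in probability. Also, $\mathbb E|\zeta_j|=O(m^{-1/3})$. Hence $\zeta=\max_j\zeta_j$ satisfies
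$$\zeta\to0,\qquad m^{1/3}\zeta/\log m\to\infty\qquad\text{in probability.}$$

Consider the maximizing block, and condition on the third innovations of group 1. All other sample second moments of this block's innovations, in both groups, are within $O_P(m^{-1/3})$ of their expectations. The first two rows are
$$x_1=w_1+aw_2,\qquad x_2=aw_1+w_2+aw_3.$$
Thus $w_3^2$ enters $\hat a_{22}$, but neither $\hat a_{11}$ nor $\hat a_{12}$. It follows that $|\tilde r_{12}^{(1)}-\tilde r_{12}^{(2)}|=(c+o_P(1))\zeta$ for a constant $c>0$.

On the other hand, in both groups,
$$\sum_tx_{1t}^2x_{2t}^2\le C\sum_t(w_{1t}^2+w_{2t}^2)(w_{1t}^2+w_{2t}^2+w_{3t}^2)=O_P(m^{4/3}).$$
Therefore $\hat\vartheta_{12}^{(g)}=O_P(m^{1/3})$. The test statistic divided by $\log^2m$ tends to infinity in probability, while the critical value is $O(\log m)$. ∎

### A.2 Lemmas and Their Proofs

We use two standard inequalities for independent centered variables $\xi_i$. For $1\le r\le2$, the inequality of von Bahr and Esseen (1965) is
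$$\mathbb E\Big|\sum_i\xi_i\Big|^r\le2\sum_i\mathbb E|\xi_i|^r.\tag{7}$$
If $\|\xi_i\|_{L^s}\le C$ with $s\ge2$, then Burkholder's inequality and Minkowski's inequality, applied once and twice respectively, give
$$\Big\|\sum_ia_i\xi_i\Big\|_{L^s}\le C\|a\|,\qquad\Big\|\sum_{i\ne j}a_{ij}\xi_i\xi_j\Big\|_{L^s}\le C\|(a_{ij})\|_F.\tag{8}$$

**Lemma 1.** *With probability tending to one, $Y_k=MW_k\Gamma$, where $M$ and $\Gamma$ depend only on the first $n_0$ observations and satisfy the following. The matrix $M$ is a positive multiple of $A^{1/2}$, the eigenvalues of $M^2$ lie in $[1/(2c_0^2),2c_0^2]$, $\|\Gamma\|_F^2=q$, and $\|\Gamma-I\|_F\le1$. Given such $M$ and $\Gamma$, the $d_i$ are i.i.d. and centered, and*
$$\|d_i\|_{L^{s/2}}\lesssim m^{2/s-1},\qquad\|a'Eb\|_{L^s}\lesssim m^{-1/2}\|a\|\|b\|.$$

*Proof.* Put $\bar a=\operatorname{tr}A/p$. Then $\tilde B=\bar aB^{1/2}(I+T)B^{1/2}$, where $I+T=(n_0p\bar a)^{-1}\sum_kW_k'AW_k$.

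By (7), the centered squares in each diagonal entry of $T$ have $L^{s/2}$ norm at most $C(np)^{2/s-1}$. By (8), the remaining terms in each entry have $L^2$ norm at most $C(np)^{-1/2}$. Using $\|v\|\le|v|_{s/2}$, we obtain
$$\mathbb E\|T\|_F\le Cq^{2/s}(np)^{2/s-1}+Cq(np)^{-1/2}\to0,$$
because $q^3\le np$ and $s>8/3$.

The inverse square root is Lipschitz in Frobenius norm on matrices with eigenvalues bounded below. So $\Gamma_0=\sqrt{\bar a}B^{1/2}\tilde B^{-1/2}$ satisfies $\|\Gamma_0-I\|_F=o_P(1)$. Put
$$\gamma=\|\Gamma_0\|_F^2/q,\qquad\Gamma=\Gamma_0/\sqrt\gamma,\qquad M=(\gamma A/\bar a)^{1/2}.$$
Then $\|\Gamma-\Gamma_0\|_F=|\sqrt q-\|\Gamma_0\|_F|=o_P(1)$, which proves the first assertions.

Finally, $I+D+E=(n'q)^{-1}\sum_kW_k\Gamma\Gamma'W_k'$, with $\operatorname{tr}\Gamma\Gamma'=q$ and $\|\Gamma\|\le2$. Apply (7) to the squares and (8) to all other terms. ∎

**Lemma 2.** *Let $Z_1,Z_2$ be independent, $T$ nonrandom and $\|b\|=1$. Then:*

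*(i) $\mathsf N(Z_1Z_2)\le\mathsf N(Z_1)\mathsf N(Z_2)$, $\ \mathsf N_*(Z_1Z_2)\le\mathsf N_*(Z_1)\mathsf N(Z_2)$, and $\mathsf N_*(TZ)\le\|T\|\mathsf N_*(Z)$.*

*(ii) $\mathbb E|TZb|_s\le\|T\|p^{1/s}\mathsf N_*(Z)$ and $\mathsf N(Z)\le\sqrt p\,\mathsf N_*(Z)$. Also, $\mathsf N_*(Z)\le\sup_{\|a\|=\|b\|=1}\|a'Zb\|_{L^s}$.*

*(iii) If $Z$ is independent of the matrix $D$ of a block, then $\mathsf N(D)\le\kappa$ and $\mathsf N_*(DZ)\le\kappa\,\mathsf N_*(Z)$.*

*Proof.* Part (i) follows from the definitions, after conditioning on $Z_2$. For (ii), use the rows of $T$ as the family $(a_l)$, the inequality $\|v\|\le p^{1/2-1/s}|v|_s$, and Jensen's inequality.

For (iii), let $\sum_l\|a_l\|^s\le1$. Jensen's inequality gives
$$\sum_l\|Da_l\|^s\le\sum_i\omega_i|d_i|^s,\qquad\omega_i=\sum_l\|a_l\|^{s-2}a_{li}^2,\qquad\sum_i\omega_i\le1.$$
Therefore
$$\mathbb E\Big(\sum_l\|Da_l\|^s\Big)^{1/s}\le\Big(\sum_i\omega_i^{1/2}\,\mathbb E|d_i|^{s/2}\Big)^{2/s}\le\kappa.$$
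A family with one member gives the first bound. Conditioning on $D$ gives the second. ∎

In Lemmas 3 and 5, we assume $\beta<1$, $c\in[1/2,2]$ and $m^{-1/2}\le\rho\le2m^{-\nu}$.

**Lemma 3.** *If $\hat A_1,\dots,\hat A_J$ use disjoint blocks and are $\rho$-accurate for $cM^2$, then $\mathcal F_\pm$ is $\rho$-accurate for $(cM^2)^{\pm1/2}$.*

*Proof.* The matrix $T=cM^2/c_1-I$ has norm at most $1-c_1^{-2}$. Replace $\hat A_i/c_1-I$ by its representation $\hat T_i=T+(Z_i+\Xi_i)/c_1$. By Lemma 2(ii), $\mathsf N(\hat T_i)\le1$ for large $m$. Now
$$\hat T_1\cdots\hat T_j-T^j=c_1^{-1}\sum_{i=1}^jT^{i-1}(Z_i+\Xi_i)\hat T_{i+1}\cdots\hat T_j.$$
Assign the terms containing the displayed $Z_i$ to $Z$ and the others to $\Xi$, and apply Lemma 2(i). There are at most $J^2$ terms of each kind, and the binomial coefficients are bounded by one. The omitted tail of the binomial series has norm at most $C(1-c_1^{-2})^J\le1/m$ and is added to $\Xi$. ∎

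**Lemma 4.** *There is a nonrandom function $\chi$ on $[-3,3]$, with $\chi(0)=0$ and $|\chi'(x)|\le CL^{2-s}|x|^{s-1}$, such that for every fixed $u$ with $v=Mu$ and $\|v\|\le3$,*
$$\Big\|\hat\sigma^2(u)-\|v\|^2+\sum_i\chi(v_i)\Big\|_{L^2}\lesssim L^2m^{-1/2}.$$

*Proof.* Let $\varphi_l$ be the characteristic function of $(W_k\Gamma)_{1l}$. This variable has bounded $L^s$ norm and variance $\gamma_l\le4$, and $\sum_l\gamma_l=q$. Write $|\varphi_l(x)|^2=\mathbb E\cos(x\xi)$, where $\xi$ is the difference of two independent copies. Since $|\sin y-y|\le C|y|^{s-1}$,
$$(\log|\varphi_l|^2)'(x)=-2\gamma_lx+O(|x|^{s-1})$$
near zero. Hence
$$\chi(x)=x^2+\frac{L^2}q\sum_l\log|\varphi_l(x/L)|^2$$
has the stated properties. The rows of $W_k\Gamma$ are i.i.d., so $\phi_l:=\mathbb E\hat\phi_l(u)=\prod_i\varphi_l(v_i/L)$. Consequently,
$$-\frac{L^2}q\sum_l\log|\phi_l|^2=\|v\|^2-\sum_i\chi(v_i).$$

We have $|\phi_l-1|\le C/L^2$. Taylor's formula therefore gives, for all $|z|\le1$,
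$$\log\max\{|z|^2,1/4\}-\log|\phi_l|^2=2\operatorname{Re}\{(z-\phi_l)/\phi_l\}+O(|z-\phi_l|^2).$$
At $z=\hat\phi_l(u)$, the remainder has $L^2$ norm at most $C/n'\lesssim m^{-1/2}$.

After averaging over $l$, the linear term is twice the real part of a centered mean of $n'$ independent copies of
$$q^{-1}\sum_l\phi_l^{-1}\exp\{\mathrm i(\Gamma'y)_l/L\},\qquad y=W_k'v.$$
The coordinates of $y$ are i.i.d. With $\Gamma$ replaced by $I$ in the exponent, this variable has standard deviation at most $Cq^{-1/2}$. The replacement changes it by at most $Cq^{-1/2}\|\Gamma-I\|_F$ in $L^2$. So the linear term has $L^2$ norm at most $C(n'q)^{-1/2}$. ∎

**Lemma 5.** *If the level-$\ell$ estimates are $\rho$-accurate for $cM^2$, then the level-$(\ell+1)$ estimates are $\rho'$-accurate for $c'M^2$, where*
$$c'=1-c\,\chi(c^{-1/2}),\qquad\rho'=(\kappa+L^{2-s}+\rho)\rho+\rho_*.$$

*Proof.* Replace $\hat M_1,\hat M_2$ and the $\hat G_j$ by their representations from Lemma 3. This changes the result only on an event of probability $\lesssim1/m$.

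Put $t=c^{-1/2}$. Then $Mu_{ij}=te_i+\delta$, where $\delta=M(Z+\Xi)e_i$ and $Z,\Xi$ belong to $\hat G_j$. By Lemma 2 and Markov's inequality, with probability at least $3/4$,
$$\|\delta\|\lesssim\rho+\sqrt{p/m},\qquad|\delta|_s\lesssim\rho+p^{1/s}m^{-1/2},\qquad|\delta_i|\lesssim\rho.$$
Call such a $j$ *good* for $i$. Outside an event of probability $pe^{-J/8}$, a majority of the indices $j$ are good for every $i$.

Condition on the $\hat G_j$ and take a good $j$. Put $v=te_i+\delta$, so that $\|v\|\le3$, and let $\zeta$ be the error in Lemma 4. Then
$$u_{ij}'\hat\Sigma u_{ij}-\hat\sigma^2(u_{ij})=t^2d_i+\chi(t)+\varepsilon_1+\varepsilon_2+\varepsilon_3,$$
where
$$\varepsilon_1=2t\delta_id_i,\qquad\varepsilon_2=\sum_l\delta_l^2d_l,$$
$$\varepsilon_3=v'Ev-\zeta+\chi(t+\delta_i)-\chi(t)+\sum_{l\ne i}\chi(\delta_l).$$
By (7) and Lemmas 1 and 4,
$$|\varepsilon_1|\lesssim\rho|d_i|,\qquad\|\varepsilon_2\|_{L^{s/2}}\lesssim(\rho^2+p^{2/s}/m)\,m^{2/s-1},$$
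$$\|\varepsilon_3\|_{L^2}\lesssim L^2m^{-1/2}+L^{2-s}\rho+\rho^s+pm^{-s/2}.$$

Let $\Upsilon$ be diagonal with entries $\hat h_i-t^2d_i-\chi(t)$ when every $i$ has a good majority, and let $\Upsilon=0$ otherwise. The median lies between two good values. So $|\Upsilon_{ii}|$ is at most the sum of $|\varepsilon_1|+|\varepsilon_2|+|\varepsilon_3|$ over the good $j$.

For a unit vector $b$, we bound the three contributions to $\mathbb E\|\Upsilon b\|$.

- The first is $\lesssim\rho\kappa$, by Lemma 2(iii).
- For the second, use $\|\cdot\|\le|\cdot|_{s/2}$ and $|b|_{s/2}\le p^{2/s-1/2}$. Since $p\le m$ and $s>8/3$, it is $\lesssim\rho^2+m^{6/s-5/2}$.
- The third obeys the stated $L^2$ bound, in which $pm^{-s/2}\le m^{6/s-5/2}$.

Thus $\mathsf N(\Upsilon)\lesssim\rho'$.

Finally, write $\hat M_r=t^{-1}M+Z_r+\Xi_r$ and $\bar D=t^2D+\chi(t)I$. The term $MDM$ cancels, and the new estimate equals
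$$c'M^2+\big[MEM-Z_1\bar D\hat M_2-t^{-1}M\bar DZ_2\big]-\big[\Xi_1\bar D\hat M_2+t^{-1}M\bar D\Xi_2+\hat M_1\Upsilon\hat M_2\big].$$
The random factors in each product are independent. Also, $\mathsf N(\hat M_r)\le C$ and $\mathsf N(\bar D)\le C(\kappa+L^{2-s})$. By Lemmas 1 and 2, the first bracket has $\mathsf N_*\lesssim m^{-1/2}$ and the second has $\mathsf N\lesssim\rho'$. ∎

In the remaining lemmas, $[\,\cdot\,]$ denotes the value of an expression for the sign $+$ minus its value for the sign $-$.

**Lemma 6.** *For small $\tau$, there are $f_\pm$ with $\|f_\pm\|\le C\tau$ such that, whenever $i+j\le2r_0-1$,*
$$[f'H^if]=0,\qquad[b'f]=0,\qquad[b'H^if]=O(\tau^4),\qquad[f'H^iNH^jf]=O(\tau^4).$$
*Moreover, $[\|b\|^2]$ is positive and of exact order $\tau^2$.*

*Proof.* The root in (3) is analytic in $f$. Conjugation by $\operatorname{diag}(-1,I)$ shows that $a$ and $N$ are even in $f$. Since $f=(aI+N)b$,
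$$N=\Lambda+O(\|f\|^2),\qquad b=(I+\Lambda)^{-1}f+O(\|f\|^3).$$

The $k$ functions $1,\lambda,\dots,\lambda^{k-3},(1+\lambda)^{-1},(1+\lambda)^{-2}$ are linearly independent on the $k$ nodes. Indeed, multiplying them by $(1+\lambda)^2$ gives a basis of the polynomials of degree less than $k$. Let $\omega_1,\omega_2\in\mathbb R^k$ be the members of the dual basis that correspond to the last two functions.

For a small fixed $\alpha>0$ and $|x|\le\alpha$, take
$$f_{-,j}=\tau,\qquad f_{+,j}=\tau(1+x\omega_{1j}+\alpha\omega_{2j})^{1/2}.$$
Then $[f'\Lambda^rf]=0$ for $r\le k-3=4r_0-1$, and $[b'f]=\tau^2x+O(\tau^4)$ uniformly in $x$. By continuity, some $x=O(\tau^2)$ gives $[b'f]=0$. For this $x$, we have $[\|b\|^2]=\alpha\tau^2+O(\tau^4)$.

The other two claims follow from the expansions of $b$ and $N$, because $\lambda^{2i}/(1+\lambda)$ equals $1/(1+\lambda)$ plus a polynomial of degree less than $2i$. ∎

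**Lemma 7.** *The event $\mathcal G=\{\|S-I\|\le\eta\}$ has probability tending to one. On $\mathcal G$, formula (5) defines a Gaussian law, and*
$$\mathbb E\big[I(\mathcal G)\,\mathrm{TV}^2\{\mathrm{law}(\tilde V\mid Q),\nu_Q\}\big]\le Cm/d.$$

*Proof.* Let $U=V'Q$. We can write $Q=Q_0+V(U-U_0)$ with $U_0=V'Q_0$, where the columns of $Q_0$ are standard normal vectors and the $z_t$. Then
$$Q'Q=Q_0'Q_0+U'U-U_0'U_0,$$
and the last two terms are $O_P(m)$.

The rows of $Q_0$ are i.i.d. and isotropic. The squared norm of a row is a $\chi^2_{2m}$ variable plus $\theta^{-3}$ times a $\mathrm{Bin}(2m,\theta^3)$ variable. It exceeds $Cm\log^2m$ with probability smaller than any power of $m$. Discarding such rows changes the second moment matrix negligibly.

For $d$ i.i.d. vectors in $\mathbb R^{4m}$ with squared norm at most $h$ and bounded second moment matrix, the matrix Bernstein inequality bounds the expected spectral error of the sample second moment matrix by
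$$C\{\sqrt{h\log m/d}+h\log m/d\}$$
(Vershynin, 2018, Section 5.6). With $h=Cm\log^2m$, this is $o(\eta)$, which proves the first claim.

On $\mathcal G$, we have $\|Q\|^2\le(1+\eta)d$, $\|P\|\le Cm$ and $\mathcal C_\pm^{-1}\succeq I/C$. So (5) is Gaussian with precision at least $d/C$. Let $\pi(\tilde V)=\tilde V(\tilde V'\tilde V)^{-1/2}=V$. Up to a constant, the log density of $\mathrm{law}(\tilde V\mid Q)$ with respect to $\nu_Q$ is
$$r(\tilde V)=\psi(\pi(\tilde V))-\psi(\tilde V)+\tfrac12\operatorname{tr}\tilde VP\tilde V'.$$
This function is locally bounded, and it is smooth outside a set of codimension at least two. The Gaussian logarithmic Sobolev inequality (Gross, 1975) and Pinsker's inequality give
$$\mathrm{TV}^2\le\frac Cd\,\mathbb E(\|\nabla r\|_F^2\mid Q).$$

The derivative $D\pi(V)$ is the orthogonal projection $Z\mapsto Z-V\operatorname{sym}(V'Z)$, where $\operatorname{sym}$ denotes the symmetric part. Hence
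$$\begin{aligned}\nabla r={}&\{D\pi(\tilde V)-D\pi(V)\}^*\nabla\psi(V)-\{\nabla\psi(\tilde V)-\nabla\psi(V)\}\\&+(\tilde V-V)P-V\{\operatorname{sym}(V'\nabla\psi(V))-P\}.\end{aligned}$$

Differentiating the inverse square root of the $2k\times2k$ matrix $\tilde V'\tilde V$ gives
$$\|D\pi(\tilde V)-D\pi(V)\|\le C\|\Theta-I\|(\|\Theta\|+\|\Theta^{-1}\|)^C.$$
The right side has second moment at most $C/d$, by the moments of Wishart and inverse Wishart matrices of fixed size. On $\mathcal G$,
$$\|\nabla\psi(V)\|_F\le C\sqrt d\,\|U\|_F,\qquad\|\nabla\psi(\tilde V)-\nabla\psi(V)\|_F\le C\sqrt d\,\|\Theta-I\|\,\|U\|_F.$$
Since $\Theta$ is independent of $(V,Q)$, the first three terms of $\nabla r$ have second moment at most $Cm$ on $\mathcal G$.

For the last term, condition on $V$. The matrix $V'\nabla\psi(V)$ is a sum over $t$ of independent quadratic expressions in the columns of $U$. The two signs are uncorrelated. For each sign, the mean of the $t$-th summand is the sum of the two diagonal blocks of $C_t-I$, namely $H-I+\theta_t(N-I)^2$. The total mean is therefore $P$.

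The columns of $U$ have bounded fourth moments, because
$$\mathbb E(V_{\cdot j}'z_t)^4\le3+\theta^{-3}\,\mathbb E\sum_iV_{ij}^4\le3+3m\log m/d.$$
So the last term also has second moment at most $Cm$. ∎

**Lemma 8.** *Uniformly on $\mathcal G$, $\|F_+-F_-\|_F\to0$.*

*Proof.* The terms of (6) with $r>r_0$ have total spectral norm at most $C\eta^{r_0}\le1/m$.

For $r\le r_0$, expand each factor as a sum of Kronecker products, with the $k$-dimensional factor written first:

- In $\mathcal K$, the first factors are $f$, $\sqrt\theta\,b$ and $\theta(N-I)b$.
- In $\mathcal C$, they are $H$, $I$, $\sqrt\theta(N-I)$ and $\theta(N-I)^2$.
- The remaining matrix is
$$\mathcal E=I\otimes(S^{-1}-I)+(H-I)\otimes\tfrac{2m}dS^{-1}+\theta(N-I)^2\otimes\tfrac mdS^{-1}.$$

The second factors in $\mathcal K$ and $\mathcal C$ have bounded norm. None of the second factors depends on the sign.

We obtain a bounded number of terms, each a scalar times a $2m\times2m$ matrix that does not depend on the sign. This matrix has norm at most $C\eta$. Its norm is at most $C\eta^2$, unless $r=1$ and the first summand of $\mathcal E$ is used. Sort the terms by their explicit power of $\sqrt\theta$.

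*Power zero.* The scalars are combinations of $f'H^if$ with $i\le2r_0-1$. They agree for the two signs, by Lemma 6.

*Power one.* The scalars are combinations of $b'H^if$ and $f'H^i(N-I)H^jf$, so they differ by $O(\tau^4)$. In the exceptional terms with $r=1$, the scalar is $b'f$, which agrees exactly. These terms contribute at most $C\sqrt\theta\,\tau^4\eta^2$.

*Higher powers.* Each scalar is $O(\theta\tau^2)$, so these terms contribute at most $C\theta\tau^2\eta$.

Multiply by $\sqrt{2m}$ to pass to the Frobenius norm, and put $\zeta=\sqrt m\,\theta\tau^2\eta$. The choice of $\tau$ gives $\zeta\le1/\log m$. Since $m\theta^3=1/\log m$,
$$\|F_+-F_-\|_F\le C\big(\zeta^2\sqrt{\log m}+\zeta+m^{-1/2}\big)\to0.\qquad∎$$

## References

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105.

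Belomestny, D., Trabs, M. and Tsybakov, A. B. (2019). Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli* 25.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108.

Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. *J. Multivariate Anal.* 143.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* 34.

Chen, H., Pan, G. and Wang, C. (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Chen, X., Yang, D., Xu, Y., Xia, Y., Wang, D. and Shen, H. (2020). Testing and support recovery of correlation structures for matrix-valued observations with an application to stock market data. arXiv:2006.16501.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

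Gopikrishnan, P., Meyer, M., Amaral, L. A. N. and Stanley, H. E. (1998). Inverse cubic law for the distribution of stock price variations. *Eur. Phys. J. B* 3.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Ilmonen, P. and Paindaveine, D. (2011). Semiparametrically efficient inference based on signed ranks in symmetric independent component models. *Ann. Statist.* 39.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.* 48.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

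Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Zhang, Y., Shen, W. and Kong, D. (2020). Covariance estimation for matrix-valued data. arXiv:2004.05281.

Zhou, C., Han, F., Zhang, X. and Liu, H. (2015). An extreme-value approach for testing the equality of large U-statistic based correlation matrices. arXiv:1502.03211.
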